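# BlurSeq: Hiding Iteration Boundaries Can Beat the Per-Iteration Bound in Multi-Draft Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding verifiers are usually compared with an upper bound on the acceptance length of one iteration. When the draft distribution depends on where the iteration starts, as in EAGLE and Medusa, we show that this bound need not limit the number of tokens per target call. A verifier can bias each iteration toward its own drafts and remain lossless, provided that the biases cancel over the starts consistent with the output. We propose BlurSeq, which does this without extra target calls and is exactly lossless for all models with positive probabilities.

We determine the optimal rate with $K$ i.i.d. drafts for long iterations and at most polynomially many drafts. In our error model, likelihood ratios are bounded and homogeneous across contexts. They factor into a shared part and pairwise independent start-specific parts that do not shrink with depth. There BlurSeq is within a constant factor of every lossless decoder, and it is optimal to first order if $K\to\infty$ or the shared part is absent. With only small start-specific errors, of divergence $\varepsilon$ per token, and long enough drafts, the optimum is asymptotically
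$$\big(\sqrt{H_K}+\sqrt{\ln(1/\varepsilon)}\big)^2/\varepsilon,\qquad H_K=1+\tfrac12+\dots+\tfrac1K,$$
against at most $H_K/\varepsilon$ without distribution modification. For fixed $K$, this exceeds the per-iteration bound by an unbounded factor. In a many-draft regime, we also characterize the rate under arbitrary dependence between starts.

## 1 Introduction

Autoregressive generation spends one forward pass of a large model on each token. Speculative decoding (SD) reduces this cost by letting a cheap drafter propose tokens that the target checks in a single call (Leviathan et al., 2023; Chen et al., 2023). It can be improved by drawing several drafts (Sun et al., 2023) and by verifying whole sequences (Sun et al., 2025). MDSeq (Anonymous, 2027) combines the two. That paper bounds the acceptance length of one iteration and, under an assumption on acceptance across depths, reaches a $1-1/e$ fraction of the bound.

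Speed, however, depends on the number of tokens per call over a whole response. Two features of MDSeq separate this from the one-iteration quantity. First, it passes a modified target distribution to later iterations. Second, it is run with EAGLE (Li et al., 2024), which refreshes its features after every call, so the proposal for a given prefix depends on where the iteration began. Distribution modification is usually seen as a debt that later iterations must repay. We show that, with a start-dependent drafter, it can be a source of speed.

The reason is that losslessness constrains the text but not the positions of the iteration boundaries. Suppose that the text so far is consistent with many starts for the current iteration. The iteration may then follow its own drafter's errors, as long as the average over those starts equals the target. Doing so gradually reveals the true start, so the uncertainty must be renewed at each boundary.

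The contributions are as follows.

- **A bound for entire responses.** For arbitrary models with positive probabilities, we bound the draft error that any lossless decoder can absorb per call. One term comes from choosing among drafts and another from choosing the boundary (Theorem 1).
- **A lossless algorithm that uses both resources.** BlurSeq is valid for all such models (Theorem 2). Under the error model of Assumption 1, with long iterations and at most polynomially many drafts, it is within a constant factor of optimal. In three regimes it is optimal to first order (Theorem 3). The competing decoders may have unlimited memory and know both models completely.
- **The rate under arbitrary dependence.** Take bounded, homogeneous errors, a number of drafts polynomial in the draft length, and total draft divergence $O(\ln K)$. The rate is then set by the divergence from the target to a *mixture* of drafts from nearby starts (Theorem 4).

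## 2 Preliminary

### 2.1 Speculative Decoding

Let $\mathcal V$ be a finite vocabulary, and write $u\preceq v$ if $u$ is a prefix of $v$. A *row* is a next-token distribution. All rows are assumed positive. The target has rows $q(\cdot\mid v)$. We write $q(v\mid u)$ for the product of its probabilities from $u$ to $v$, and use the same convention for other models. At a given prefix, $\mathbb E_q$ averages over the next token under the target row.

An SD iteration scores its drafts in one target call. It emits an accepted prefix of one draft and one additional token.

### 2.2 Sequence-Level Verification

Consider $K$ i.i.d. drafts of length $L$ from $p$, verified against $q$. Theorem 1 of Anonymous (2027) bounds the acceptance length $\tau$ by
$$\mathbb E[\tau]\le\sum_{j=1}^L\sum_{y\in\mathcal V^j}\min\{1-(1-p(y))^K,\ q(y)\}.\tag{1}$$
This holds for an iteration whose target is $q$. After distribution modification, later iterations have other targets, so (1) does not directly bound them.

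## 3 Problem Formulation for Start-Dependent Drafts

**Definition 1 (Start-dependent drafter).** For each start $u$, the drafter has rows $p_u(\cdot\mid v)$ for all $v\succeq u$ of *age* $|v|-|u|\le L$. An iteration starting at $u$ receives $K$ i.i.d. sequences of length $L$ from $p_u$, independent of the past given $u$. The row of age $L$ is never sampled from and only simplifies notation.

**Definition 2 (Valid decoder).** A decoder runs iterations from the empty prefix and may keep any state. It is *valid* for horizon $n$ if its first $n$ tokens $O^n$ have law $q$. Let $N$ be the expected number of iterations that start at a length below $n$. The *block efficiency* is $\ell=n/N$.

Let $U_t$ be the start of the iteration that emits $O_{t+1}$. A decoder is *restoring* if $O_{t+1}$ has law $q(\cdot\mid O^t)$ given $(O^t,U_t)$. It is *on-path* if it uses target rows only along the committed text and the current drafts.

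Every verifier that is valid without distribution modification is restoring. To see this, continue its output from $u$ by sampling from $q$. The total probability of reaching $v$ continues with the row $q(\cdot\mid v)$. So does the part on which the iteration has already ended. Hence so does the remaining part.

**Theorem 1 (Upper bound on the error absorbed per call).** *Fix $s\in[0,1]$ and any positive function $B(x\mid v)$. Put $Z_u=p_u/(qB)$ and $c_u(v)=-\ln\mathbb E_qZ_u^s$. Every valid decoder satisfies*
$$\frac1N\,\mathbb E\sum_{\substack{t<n\\O_{t+1}\text{ accepted}}}\big[c_{U_t}(O^t)-s\ln B(O_{t+1}\mid O^t)\big]\le sH_K+(1-s)(1+\ln\ell).$$

For $B=1$, the summand is the Chernoff divergence between the draft and target rows. Choosing among drafts supplies $H_K$ nats per call, and choosing the boundary supplies about $\ln\ell$. The proof is in Appendix B.

## 4 Methodology

### 4.1 BlurSeq: Verification with Hidden Boundaries

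BlurSeq assigns a modified target $q_u$ to every possible start $u$. It also maintains weights $w_u(v)$, which will equal the probability of start $u$ given output $v$. The modified rows are chosen so that
$$\sum_uw_u(v)\,q_u(\cdot\mid v)=q(\cdot\mid v).\tag{2}$$
Sums over starts range over ages $0,\dots,L$.

The parameters are $\theta\in[0,1]$, thresholds $\kappa,\omega\in(0,1)$, and integers $T_0\ge0$ and $m\ge1$ with $T_0+m\le L+1$. Write $\gamma(u)=w_u(u)$. A start is *hidden* if $\gamma(u)\le2\kappa$ and *exposed* otherwise. The draft length $T_u$ is uniform on $m$ consecutive integers, beginning at $T_0$ for a hidden start and at $0$ for an exposed one.

Let $M_u(v)=\max_{u\preceq v'\preceq v}\ln\frac{q_u(v'\mid u)}{p_u(v'\mid u)}$. For proper prefixes $u$ of $v$, define recursively
$$w_u(v)=\gamma(u)\,\frac{q_u(v\mid u)}{q(v\mid u)}\,\Pr(T_u\ge|v|-|u|)\,\Big[1-(1-e^{-M_u(v)})^K\Big],\qquad\gamma(v)=1-\sum_{u\prec v}w_u(v).\tag{3}$$

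**Algorithm 1: Verification** from start $u$ with draft length $T$

1. Set $M=M_u$ at ages up to $T$ and $M=\infty$ at age $T+1$. Put $a(v)=q_u(v\mid u)e^{-M(v)}$ and $a^+(v)=\sum_xa(vx)$.
2. Do the following independently for each draft.
   - Mark each of its prefixes $v$ of age $0,\dots,T$ independently with probability $\frac{a(v)-a^+(v)}{p_u(v\mid u)-a^+(v)}$, where $0/0=1$. Let $v$ be the longest marked prefix.
   - Sample $x$ with probability proportional to $q_u(x\mid v)\big(e^{-M(v)}-e^{-M(vx)}\big)$.
   - Sample a tag from the standard exponential law conditioned on $[M(v),M(vx))$.
3. Return the string $vx$ with the largest tag.

**Algorithm 2: Distribution Modification** at prefix $v$

1. Compute (3). Let $\Lambda=\{u:w_u(v)\le\omega^2\}$. If its total weight is below $\omega$, set $\Lambda=\emptyset$.
2. Normalize the weights on $\Lambda$ to a distribution $\pi$. For $u\in\Lambda$, set
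$$h_u=\frac{(p_u/q)^\theta}{\mathbb E_q(p_u/q)^\theta},\qquad\phi_u=\frac{h_u}{\sum_{u'}\pi_{u'}h_{u'}},\qquad q_u=q\,(1+\phi_u-\mathbb E_q\phi_u).$$
3. If any of these rows is not positive, set $\Lambda=\emptyset$. For $u\notin\Lambda$, set $q_u=q$.

**Algorithm 3: Speculative Decoding with BlurSeq**

1. Draw $K$ drafts from the committed prefix $u$ and score them in one target call.
2. Run Algorithm 2 along each draft.
3. Draw $T_u$, commit the output of Algorithm 1, and repeat.

Since $\sum_u\pi_u\phi_u=1$, identity (2) holds. Each scored prefix requires up to $L+1$ draft rows, and each iteration takes $O(KL^2|\mathcal V|)$ arithmetic operations.

### 4.2 Theoretical Analysis

**Theorem 2 (Validity).** *For all models with positive rows and all parameter values, BlurSeq is on-path and valid for every horizon. Moreover,*
$$\Pr(O^t=v,\ U_t=u)=q(v)\,w_u(v).$$

The proof is in Appendix C. To compute the rate, we separate the error common to all starts from the error specific to one start.

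**Assumption 1 (Shared and private errors).** At every prefix, $p_u=q\,B\,Z_u$, where $B$ does not depend on $u$. Under the target row, the following hold.

1. $B$ and $Z_u$ have mean one and lie in $[1/A,A]$.
2. $B$ is independent of each $Z_u$. Also, $Z_u$ is independent of $Z_{u'}$ whenever the two starts are at least $R$ positions apart.
3. $\mathbb E_q[-\ln B]=D$ at every prefix. The law of $Z_u$ depends only on its age $j$, and we write $Z_j$ for a variable with this law.
4. For each $s\in[0,1]$, $c_j(s)=-\ln\mathbb EZ_j^s$ is nondecreasing in $j$.

Errors may be small and frequent or large and rare, and they may grow with depth. Only pairwise independence is required. For an example, take $q$ uniform on $\mathbb F_P^2$ for a prime $P>L$. Let $B$ be a function of $x_2$, and let $Z_j$ be a function of $x_1+jx_2$.

Put $J_s(k)=\sum_{j<k}c_j(s)$ and $V(k)=\sum_{j<k}\mathbb E[-\ln Z_j]$, interpolated linearly between integers. Define
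$$\Phi(k)=kD+\sup_{0<s\le1}\frac{J_s(k)-(1-s)\ln k}{s},\qquad\ell^*=\max\{k\in\{1,\dots,L\}:\Phi(k)\le H_K\}.\tag{4}$$

**Theorem 3 (Optimal block efficiency).** *Consider a sequence of instances satisfying Assumption 1, with $A$ and $R$ bounded, $\ell^*\to\infty$, $\ln K=O(\ln\ell^*)$ and $n/\ell^*\to\infty$.*

*(a) Every valid decoder has $\ell\le(1+o(1))(1+2\ln A/H_K)\,\ell^*$. With suitable parameters, BlurSeq eventually has $\ell\ge\ell^*/C$, where $C$ depends only on the bound on $A$.*

*(b) The optimum over valid decoders is $(1+o(1))\ell^*$, and BlurSeq attains it to first order, in each of these cases:*

- *(i) $K\to\infty$;*
- *(ii) $D=0$;*
- *(iii) $K$ is fixed, $A\to1$, $\max_j\operatorname{Var}Z_j=O(D)$ and $LD\to\infty$.*

*(c) Every restoring decoder satisfies $\ell D+V(\ell)\le H_K+2\ln A$.*

The proof is in Appendix D. When $A\to1$, formula (4) becomes
$$\Phi(k)=kD+\Big(\sqrt{(1+o(1))V(k)}-\sqrt{\ln k}\Big)_+^2.\tag{5}$$
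A restoring decoder pays for all of $V(k)$. BlurSeq pays nothing for private error until it reaches about $\ln k$.

**Remark 1 (Relation to earlier guarantees).** The optimality results for block verification (Sun et al., 2025) and its multi-path linear program (Thomas et al., 2026) concern restoring verifiers and start-independent drafters. The guarantees for MDSeq and SpecTr-GBV (Lin et al., 2026) concern one iteration. Theorem 3 compares entire responses and allows every distribution modification. Appendix A illustrates the mechanism on a toy example.

### 4.3 Arbitrary Dependence Between Starts

With many drafts, the rate can be characterized without factorization, independence or monotonicity.

**Assumption 2 (Homogeneous errors).** Under the target row, the vector of ratios $p_u/q$, indexed by age, has the same joint law $\mu$ on $[1/A,A]^{L+1}$ at every prefix. At short prefixes it has the corresponding marginal law.

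Let $m=\lfloor L/\ln^2L\rfloor$. At a prefix $v$, let $\bar p$ be the uniform mixture of the $k$-token continuation laws given by the starts of ages $1,\dots,m$. Let $\bar\Phi(k)=\mathrm{KL}(q\,\|\,\bar p)$ on these $k$ tokens. This does not depend on $v$.

**Theorem 4 (The mixture determines the rate).** *Under Assumption 2, let $L\to\infty$ with $A$ bounded, $\ln K=\Theta(\ln L)$ and $n/L\to\infty$. Suppose the coordinates of $\mu$ have variances uniformly $O(\ln L/L)$. Fix $\delta\in(0,1)$, and let $\delta L\le k\le L-2m$.*

*(a) If $\bar\Phi(k)\le(1-\delta)\ln K$, some valid on-path decoder has $\ell\ge(1-o(1))k$.*

*(b) If $\bar\Phi(k)\ge(1+\delta)\ln K$, every valid decoder has $\ell\le(1+o(1))k$.*

The decoder in (a) differs from BlurSeq. It uses $\mu$, its validity relies on Assumption 2, and we do not claim that it is computationally efficient. The proof is in Appendix E.

## 5 Consequences

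**Corollary 1.** *Under Assumption 1 with $A$ and $R$ bounded, let all $Z_j$ have the law of one variable $Z$. Suppose $\varepsilon=\mathbb E[Z\ln Z]\to0$, $L\varepsilon/\ln(1/\varepsilon)\to\infty$ and $n/L\to\infty$. Up to factors $1+o(1)$, block efficiencies are as follows.*

| Setting | Optimum, attained by BlurSeq | Upper bound for restoring decoders |
|---|---|---|
| $D=0$, $K$ fixed | $\ln(1/\varepsilon)/\varepsilon$ | $O(1/\varepsilon)$ |
| $D=0$, $A\to1$, $\ln K=O(\ln(1/\varepsilon))$ | $\big(\sqrt{H_K}+\sqrt{\ln(1/\varepsilon)}\big)^2/\varepsilon$ | $H_K/\varepsilon$ |
| $D=\Theta(\varepsilon)$, $A\to1$, $K$ fixed | $H_K/D$ | $H_K/(D+\varepsilon)$ |

*In the first setting, the right side of (1) is $O(1/\varepsilon)$ at every start.*

The proof is in Appendix F. In the first setting, a lossless decoder exceeds (1) by an unbounded factor, even with one draft. In the second, the two resources reinforce each other: with $K\approx1/\varepsilon$, the rate is asymptotically at least four times what either gives alone. In the third, private error has no first-order cost.

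**Limitations.** The rates are asymptotic, assume homogeneous errors, and count only target calls. We report no experiments and have not measured the private error of trained drafters. BlurSeq needs extra draft rows. We also hold the drafting procedure fixed. If it may be changed, averaging rows from several starts is another, possibly stronger, way to remove private error.

## 6 Related Work

**Sequence-level verification.** Sun et al. (2025) introduced block verification and a greedy variant with distribution modification, and found the greedy variant empirically worse. Multi-draft extensions include Weng et al. (2025), Thomas et al. (2026), Lin et al. (2026) and MDSeq. Algorithm 1 serves here as a subroutine. Its single-draft step is block verification, and its tags are in the spirit of exponential races (Kobus & Gündüz, 2025).

**Start-dependent drafters.** EAGLE (Li et al., 2024) and Medusa (Cai et al., 2024) are standard examples. The closest work is Zhao & Cai (2026), who compute the posterior of the iteration start under token-level verification and use it to train drafters. Equation (3) is the analogue of their occupancy recursion. The new step is to feed this posterior back into the target during decoding.

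**Limits on acceptance.** Pan (2026) bounds acceptance by log-budget over KL divergence in a model with fresh target rows. Hu et al. (2026) prove a fixed-tree bound for verifiers whose control randomness carries no information about future tokens. BlurSeq's boundaries do carry such information.

**Information theory.** The supremum in (4) is the error trade-off of Hoeffding (1965), and (5) has the form of the random energy model's free energy (Derrida, 1981). Matching a law by a mixture over a hidden index is related to soft covering (Cuff, 2013).

## 7 Conclusion

With a start-dependent drafter, the positions of iteration boundaries are a resource for lossless verification, alongside the choice among drafts. BlurSeq uses both. In the regimes of Theorem 3(b) it attains the optimal number of tokens per call to first order, and this number can exceed the per-iteration bound by an unbounded factor.

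## A A Toy Example of Hidden Boundaries

In this example only, we allow zero probabilities. The target repeats a cycle of $2^k$ filler tokens followed by $k$ fair bits. The drafter is deterministic and always predicts fillers correctly. When started after the $i$th filler of a cycle, it guesses that the bits spell $i-1$ in binary. From other starts it guesses zeros. Take $L=2^{k+1}+k$.

Against the unmodified target, the $j$th drafted bit is accepted with probability at most $2^{-j}$. A restoring decoder therefore emits at most two bits per call on average, for every $K$.

Now draw $I_1,I_2,\dots$ independently and uniformly from $\{1,\dots,2^k\}$. Place a boundary after filler $I_b$ of cycle $b$, and accept everything between boundaries. The bits of cycle $b$ spell $I_b-1$, so they are independent and fair. This decoder is exactly lossless and emits $k$ bits per call.

## B Proof of Theorem 1

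Define two scores for a token emitted at $v$ from start $u$:
$$f=s\ln Z_u+c_u(v),\qquad f'=f-\ln(p_u/q).$$
They satisfy $\mathbb E_qe^f=1$, $\mathbb E_{p_u}e^{f'}=1$ and $(1-s)f+sf'=c_u(v)-s\ln B$. We use Ville's inequality: a nonnegative martingale starting at one ever exceeds $e^z$ with probability at most $e^{-z}$.

**Choosing a draft.** Along each draft, the largest partial sum of $f'$, including the empty sum, has tail at most $e^{-z}$. The drafts are independent, so the largest of these $K$ maxima has mean at most
$$\int_0^\infty\big[1-(1-e^{-z})^K\big]dz=H_K.$$
Whether an iteration starts is decided before its drafts are drawn. Therefore
$$\mathbb E\sum_{\text{accepted}}f'\le NH_K.\tag{6}$$

**Choosing a boundary.** For every $i<n$, let $X_i$ be the largest partial sum of $f$ along the output after position $i$, computed with start $O^i$. Use at most $L$ tokens and stop at $n$. This is defined whether or not an iteration starts at $i$. Since $O^n\sim q$, we have $\Pr(X_i>z)\le e^{-z}$. Hence
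$$\mathbb E\sum_{\text{accepted}}f\le\mathbb E\sum_{i\text{ a start}}X_i\le N\ln\ell+\sum_{i<n}\mathbb E(X_i-\ln\ell)_+\le N\ln\ell+\frac n\ell=N(1+\ln\ell).$$
Add $1-s$ times this inequality to $s$ times (6). ∎

## C Proof of Theorem 2

**Lemma 1 (Law of one iteration).** *Fix $u$, $T$ and any positive rows $q_u$. Draw a continuation $Y$ from $q_u$. Independently, let $\xi$ be the maximum of $K$ independent standard exponentials. Put*
$$S_j=\ln\frac{q_u(uY^j\mid u)}{p_u(uY^j\mid u)},\qquad\sigma=\min\{j\ge1:S_j>\xi\text{ or }j=T+1\}.$$
*Then Algorithm 1 returns a string with the law of $uY^\sigma$.*

*Proof.* The definition of $M$ gives $a^+(v)\le a(v)\le p_u(v\mid u)$, so the marking probabilities lie in $[0,1]$. The prefix $u$ is always marked.

For one draft, we claim that $a(v)$ is the probability that it passes through $v$ and has a mark at or beyond $v$. Use backward induction on age. Marks strictly beyond $v$ contribute $a^+(v)$, which is zero at age $T$. On the remaining mass $p_u(v\mid u)-a^+(v)$, the mark at $v$ contributes $a(v)-a^+(v)$. This proves the claim.

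Thus $v$ is the longest marked prefix with probability $a(v)-a^+(v)$. The candidate $vx$ and its tag $z$ consequently have joint density
$$q_u(vx\mid u)\,e^{-z}\,\mathbf 1\{M(v)\le z<M(vx)\}.$$
For each $z\ge0$, every path has exactly one prefix $vx$ satisfying the indicator. So the tag is standard exponential. Given tag $z$, the candidate is a $q_u$-path stopped when $M$ first exceeds $z$. Selecting the largest of $K$ independent tags preserves this conditional law. ∎

We prove the formula in Theorem 2 by induction on $t$. It holds at $t=0$. Suppose it holds through time $t$. Then the weights computed so far are probabilities, and an iteration starts at $u$ with probability $q(u)\gamma(u)$ for $|u|\le t$.

For a path through $v$, the last two factors of $w_u(v)$ in (3) give the probability that $\sigma>|v|-|u|$. By Lemma 1, for $|v|=t$,
$$\Pr(O^{t+1}=vx,\ U_t=u)=q(v)\,w_u(v)\,q_u(x\mid v).$$
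Summing over $u$ and using (2) gives $\Pr(O^{t+1}=vx)=q(vx)$. Lemma 1 also gives $\Pr(O^{t+1}=vx,\ U_{t+1}=u)=q(vx)w_u(vx)$ for $u\prec vx$. The remaining probability, $q(vx)\gamma(vx)$, is that of a new start at $vx$. This completes the induction.

Every quantity used at $v$ depends only on rows at prefixes of $v$, so the decoder is on-path. ∎

## D Proof of Theorem 3

Write $H=H_K$ and $\lambda=\ln\ell^*$. Constants $C$ depend only on the bound on $A$. By passing to subsequences, we may assume that $K$ is fixed or tends to infinity.

### D.1 Elementary estimates

Let $\psi(y,z)=y\ln(y/z)-y+z$. For densities $y,z$ with respect to $q$, we have $\mathrm{KL}(yq\|zq)=\mathbb E_q\psi(y,z)$. On any compact subinterval of $(0,\infty)$,
$$\psi(y,z)\asymp(y-z)^2\asymp\ln^2(y/z),\qquad|\psi(y',z)-\psi(y,z)|\le C|y'-y|\big(|y-z|+|y'-y|\big).\tag{7}$$
Next, $c_j(1)=0$ and $c_j'(1)=-\mathbb E[Z_j\ln Z_j]$. Also, $-c_j''(s)$ is the variance of $\ln Z_j$ under the tilt by $Z_j^s$, which lies in $[0,C\,\mathbb E[Z_j\ln Z_j]]$ by (7). Hence
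$$(1-s)\big(1-C(1-s)\big)\,\mathbb E[Z_j\ln Z_j]\le c_j(s)\le(1-s)\,\mathbb E[Z_j\ln Z_j].\tag{8}$$
By Assumption 1, $J_s$ and $V=\lim_{s\to0}J_s/s$ are convex and vanish at zero.

### D.2 Upper bounds

In Theorem 1, include the additional token of each iteration. This adds at most $2s\ln A$ per iteration. Since the output has law $q$, the terms $-s\ln B$ then have total mean $snD$. The iteration lengths, truncated at the horizon, sum to $n$. Jensen's inequality gives
$$s\ell D+J_s(\ell)\le s(H+2\ln A)+(1-s)(1+\ln\ell).\tag{9}$$

If $\ell^*=L$, the bound $\ell\le L+1$ suffices. Otherwise let $k=\ell^*+1$. Some $s\in(0,1]$ satisfies
$$skD+J_s(k)>sH+(1-s)\ln k.\tag{10}$$
Suppose $\ell=yk$ with $y\ge1$. Convexity gives $J_s(\ell)\ge yJ_s(k)$. By (9) and (10), either $yH<H+2\ln A$ or $y\ln k<1+\ln y+\ln k$. The second alternative forces $y\le1+o(1)$. This proves the upper bound in (a), and hence in cases (i) and (iii).

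In case (ii) with $K$ fixed, (8) and (10) give $\sum_{j<k}\mathbb E[Z_j\ln Z_j]>\ln k$. Apply (8) and (9) with $s=1-\lambda^{-1/2}$. This gives
$$(1-o(1))\,y\ln k\le\ln k+\ln y+O(\sqrt\lambda),$$
so again $y\le1+o(1)$.

For (c), use (6) with $s=0$, so that $f'=\ln(q/p_u)$. Additional tokens contribute at most $2\ln A$ each. For a restoring decoder, a token of age $j$ has conditional mean score $D+\mathbb E[-\ln Z_j]$. Jensen's inequality gives (c).

### D.3 The modified rows

Put $\bar m=T_0+m$. Every iteration of BlurSeq emits at most $\bar m$ tokens, and starts of age at least $\bar m$ have weight zero. For a start of age $j$, define
$$g_u=Z_u^\theta/\mathbb EZ_u^\theta,\qquad b_j=\mathbb E[g_u\ln g_u],\qquad a_j=\mathbb E[g_u\ln(g_u/Z_u)].$$
Both $a_j$ and $b_j$ are nonnegative, and direct substitution gives
$$(1-\theta)b_j+\theta a_j=c_j(\theta).\tag{11}$$

**Lemma 2.** *Suppose $D+\operatorname{Var}Z_j\le d$ for $j<\bar m$, and $\omega d\to0$. Eventually, the positivity test in Algorithm 2 never fails, and $q_u/q\in[1/C,C]$. At ages $j<\bar m$, both $\mathrm{KL}(q_u\|q)$ and $\mathrm{KL}(q_u\|p_u)$ are $O(d)$. Moreover,*
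$$\mathrm{KL}(q_u\|q)\le b_j+O(\sqrt\omega\,d),\qquad\mathrm{KL}(q_u\|p_u)\le D+a_j+O(\sqrt\omega\,d)\quad\text{for }u\in\Lambda.$$

*Proof.* Because $B$ is independent of each $Z_u$, it cancels from $\phi_u$. Thus $\phi_u=g_u/\bar g$, where $\bar g=\sum\pi_ug_u$.

Each $\pi_u$ is at most $\omega$. Each $g_u$ of positive weight has variance at most $Cd$ and is correlated with fewer than $2R$ of these variables. So $\operatorname{Var}\bar g=O(\omega d)$.

Let $e=g_u(1/\bar g-1)$. Then $\mathbb Ee^2=O(\omega d)$ and
$$q_u/q=\phi_u-\mathbb Ee=g_u+e-\mathbb Ee.$$
Since $\phi_u\in[A^{-4},A^4]$, the first claims follow.

The row $g_uq$ has divergence $b_j$ from $q$. By independence, it has divergence $D+a_j$ from $p_u$. Both are $O(d)$ by (7). By (7) and Cauchy–Schwarz, replacing $g_uq$ with $q_u$ changes each by $O(\sqrt\omega\,d)$. For $u\notin\Lambda$, the two divergences are $0$ and $D+\mathbb E[-\ln Z_j]=O(d)$. ∎

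### D.4 A typical iteration

Choose a start $u$ with $|u|<n$ with probability $q(u)\gamma(u)/N$. Then draw $T=T_u$, $Y$ and $\xi$ as in Lemma 1. Probabilities in the rest of Appendix D refer to this experiment unless they mention $O$.

The iteration is *rejected* if $\sigma\le T$, and it *expires* otherwise. An emitted token is *isolated* if the true start has weight at most $\omega^2$ at the preceding prefix, but $\Lambda=\emptyset$ there.

**Lemma 3.** *Assume the conditions of Lemma 2 and $n/\bar m\to\infty$.*

1. *$\ell\ge(1-o(1))\,\mathbb E\sigma$.*
2. *The expected number of isolated tokens in the iteration is eventually at most $2\omega\bar m$.*
3. *Classify endings as soft or hard so that, for every $v$, a soft ending occurs at $v$ with probability at most $\kappa$ given $O^{|v|}=v$. Then $\Pr(\text{exposed})\le2\Pr(\text{hard})+o(1)$.*

*Proof.* The iterations counted by $N$ emit at most $n+\bar m$ tokens, which proves the first claim. By Theorem 2, each output token is isolated with probability at most $\omega$. Together with $N\ge n/\bar m$, this proves the second.

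If a nonempty $v$ is exposed, more than half of the probability of starting there comes from hard endings. Summing over $v$ gives $N\Pr(\text{exposed})\le1+2N\Pr(\text{hard})$, and $N\to\infty$. ∎

Call an expiry with $T=j$ soft if $\Pr(T_u=j\mid T_u\ge j)\le\kappa/2$. Given the output through $vx$ and the start of the iteration emitting $x$, that ratio is the probability of expiry at $vx$, where $j$ is the age of $v$. So soft expiries contribute at most $\kappa/2$ to the condition in Lemma 3. Since $T$ is uniform on $m$ values,
$$\Pr(\text{hard expiry})\le2/(\kappa m).\tag{12}$$

Let $I_j=\ln\big(q_u(uY^j\mid u)/q(uY^j\mid u)\big)$. For a hidden start, (3) gives
$$w_u(uY^j)\le2\kappa e^{I_j}.\tag{13}$$
Let $\rho$ be the minimum of $\sigma$ and the first $j\ge0$ with $w_u(uY^j)>\omega^2$. Each of the first $\rho$ tokens either has $u\in\Lambda$ or is isolated.

Let $Q_j$ be the sum of $\mathrm{KL}(q_u\|p_u)$ over the first $j$ rows. Then $S_j-Q_j$ is a martingale, with $u,T,\xi$ known at time zero. By (7), every stopping time $\tau\le\bar m$ satisfies
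$$\mathbb ES_\tau=\mathbb EQ_\tau,\qquad\mathbb E(S_\tau-Q_\tau)^2\le C\,\mathbb EQ_\tau.\tag{14}$$
The same holds for $I_j$, with $\mathrm{KL}(q_u\|q)$ in place of $\mathrm{KL}(q_u\|p_u)$.

### D.5 Lower bounds in (a), (i) and (ii)

Fix $\beta\in(0,1)$ and put $\delta=(1-\beta)/2$. Choose
$$T_0=\lfloor\beta\ell^*\rfloor,\qquad m=\lfloor\ell^*/\lambda^2\rfloor,\qquad\kappa=\lambda^3/\ell^*,\qquad\omega=\lambda^{-4}.$$
Eventually $\bar m\le(1-\delta)\ell^*$. Taking $s=1/2$ in $\Phi(\ell^*)\le H$ gives $\ell^*D+2J_{1/2}(\ell^*)\le H+\lambda$. The numbers $c_j(1/2)$ are nondecreasing, and
$$c_j(1/2)\ge\tfrac12\mathbb E(\sqrt{Z_j}-1)^2\ge\operatorname{Var}Z_j/C.$$
So Lemma 2 applies with $d=O(\lambda/\ell^*)$. The quantities $md$, $\sqrt\omega\,d\,\bar m$ and $1/(\kappa m)$ all tend to zero.

**Choice of $\theta$.** Take $\theta=1$ if this gives $\sum_{j<T_0}b_j\le(1-\delta)\lambda$. Otherwise, by continuity, choose $\theta\in(0,1)$ giving equality. In either case,
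$$\Delta:=T_0D+\sum_{j<T_0}a_j\le\beta H.$$
For $\theta=1$, this follows from $a_j=0$ and $\ell^*D\le H$. Otherwise it follows from (11), $J_\theta(T_0)\le\beta J_\theta(\ell^*)$ and $1-\delta\ge\beta$.

In case (ii) with $K$ fixed, combine $J_s(T_0)\le\beta[(1-s)\lambda+sH]$ with (8) at $s=1-\lambda^{-1/2}$. This gives $\sum_{j<T_0}\mathbb E[Z_j\ln Z_j]\le(\beta+o(1))\lambda$. So in that case $\theta=1$ and $\Delta=0$ eventually.

**Hidden starts keep small weight.** By Lemma 2, the total drift of $I$ over $\bar m$ steps is at most $(1-\delta)\lambda+o(1)$. Its martingale part has variance $O(\lambda)$. By Doob's inequality, $\max_jI_j\le(1-\delta/2)\lambda$ with probability $1-o(1)$. On this event, (13) is at most $2\lambda^3e^{-\delta\lambda/2}$, which is eventually below $\omega^2$. Hence $\Pr(\text{hidden},\ \rho<\sigma)=o(1)$.

**Rejections.** An iteration with an exposed start has at most $m$ tokens, so $Q_\sigma=O(md)=o(1)$. By (14), and since $\xi$ dominates a standard exponential, it is rejected with probability $o(1)$. Therefore
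$$\Pr(\text{rejected})\le\Pr(S_\rho>\xi)+o(1).$$
Lemmas 2 and 3 give $Q_\rho\le\Delta+X$ for some $X\ge0$ with $\mathbb EX=o(1)$. Recall that $\mathbb E\xi=H$ and $\operatorname{Var}\xi\le\pi^2/6$.

- In case (i), (14) gives $S_\rho/H\le\beta+o(1)$ in probability, while $\xi/H\to1$. So $\Pr(\text{rejected})\to0$.
- In case (ii) with $K$ fixed, $S_\rho\to0$ in probability. Again $\Pr(\text{rejected})\to0$.
- In general, (14) gives $\mathbb E(S_\rho)_+\le C\sqrt\beta H+o(1)$. Also $\Pr(\xi\le xH)\le4x$ for $0<x\le1/2$. Indeed, if $xH\le1$, this probability is at most $xK(1-1/e)^{K-1}$, and otherwise Chebyshev's inequality bounds it by $7/H^2\le7x^2$. Taking $x=\beta^{1/4}$ and using Markov's inequality gives $\Pr(\text{rejected})\le C\beta^{1/4}+o(1)$.

**Conclusion.** Count rejections as hard. By Lemma 3 and (12), $\Pr(\text{exposed})\le2\Pr(\text{rejected})+o(1)$. An iteration with a hidden start that is not rejected emits more than $T_0$ tokens. Thus
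$$\ell\ge\big(1-3\Pr(\text{rejected})-o(1)\big)\,\beta\ell^*.$$
A small constant $\beta$ proves (a). Letting $\beta\to1$ sufficiently slowly proves (i) and (ii).

### D.6 Lower bound in case (iii)

Here $D\le H/\ell^*\to0$. For $k=\lfloor H/D\rfloor$, we have $\sum_{j<k}\mathbb E[Z_j\ln Z_j]=O(1)\le\ln k$ eventually. By (8), $\Phi(k)=kD$, so $\ell^*=k$.

Let $\eta=A-1$, so that $D=O(\eta^2)$. Fix a large constant $\Gamma$ and choose
$$\theta=1,\qquad T_0=0,\qquad m=\lceil\Gamma/D\rceil,\qquad\kappa=\sqrt\eta,\qquad\omega=\eta^{1/8}.$$
Lemma 2 applies with $d=O(D)$, and the increments of $S$ are $O(\eta)$.

Concavity of $y\mapsto1-(1-y)^K$ gives $\Pr(\xi\ge z+h)\ge e^{-h}\Pr(\xi\ge z)$ for $z,h\ge0$. So, given the output through a token and the start of the iteration emitting it, rejection at that token has probability $O(\eta)\le\kappa/2$. We may therefore count all rejections as soft. Lemma 3 and (12) give $\Pr(\text{exposed})=o(1)$.

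Over $m$ steps, $I$ has bounded drift and variance, while $\kappa/\omega^2\to0$. By (13), $\Pr(\rho<\sigma)=o(1)$. Lemmas 2 and 3 then give
$$\mathbb ES_\rho=\mathbb EQ_\rho\le D\,\mathbb E\sigma+o(1).$$

If $D\,\mathbb E\sigma\ge H$, Lemma 3 finishes the proof. Otherwise, Markov's inequality gives
$$\Pr(\text{expiry})\le\Pr(T+1\le\sqrt\Gamma/D)+\Pr(\sigma>\sqrt\Gamma/D)\le(1+H)/\sqrt\Gamma.$$
Thus $S_\rho>\xi$ outside an event of probability $O(\Gamma^{-1/2})+o(1)$. On that event, $S_\rho\ge-|S_\rho-Q_\rho|$. The second moments of $\xi$ and $S_\rho-Q_\rho$ are eventually bounded independently of $\Gamma$. Cauchy–Schwarz gives
$$D\,\mathbb E\sigma\ge H-O(\Gamma^{-1/4})-o(1).$$
Let $\Gamma\to\infty$ sufficiently slowly and apply Lemma 3. ∎

## E Proof of Theorem 4

Put $\lambda=\ln L$, and let $d=O(\lambda/L)$ bound the coordinate variances. Along a target continuation of $v$, the ratio vectors $Z^{(0)},Z^{(1)},\dots$ are independent with law $\mu$. Define
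$$R_i=\prod_{t<k}Z^{(t)}_{t+i},\qquad X_\alpha=\ln\sum_{i=1}^m\alpha_iR_i$$
for probability vectors $\alpha$. For uniform $\alpha$, we have $\mathbb EX_\alpha=-\bar\Phi(k)$.

**Concentration.** Deleting the factors at time $t$ changes $X_\alpha$ by $\ln\sum_ig_iZ^{(t)}_{t+i}$, where the probability vector $g$ is independent of $Z^{(t)}$. This change has absolute value at most $\ln A$. Given the other times, it has second moment at most $Cd$ and mean in $[-Cd,0]$. So the Doob martingale of $X_\alpha$ has bounded increments and total conditional variance $O(\lambda)$.

Freedman's (1975) inequality says that a martingale with increments bounded by $b$ and total conditional variance at most $\nu$ deviates by $z$ with probability at most $2\exp(-z^2/(2\nu+2bz))$. Hence, for each fixed $c>0$,
$$\Pr(|X_\alpha-\mathbb EX_\alpha|>c\ln K)\le L^{-\Omega(1)}.\tag{15}$$

**Uniform weights are nearly best.** Let $m'=\lfloor m/2\rfloor$, and let $\alpha$ be supported on ages $1,\dots,m'$. In distribution, shifting $\alpha$ by $h<m'$ ages deletes $h$ time steps and adds $h$ others. This lowers $\mathbb EX_\alpha$ by at most $Cmd=o(1)$. The average of these $m'$ shifts has all entries at most $1/m'$. Concavity of the logarithm gives
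$$\mathbb EX_\alpha\le-\bar\Phi(k)+O(1).\tag{16}$$

**Proof of (b).** Divide the start positions into windows of length $m'$. Fix a window, and let $v$ be the output prefix at which its starts have ages $1,\dots,m'$. Suppose $|v|+k\le n$. For the start $u$ of age $i$, put
$$\alpha_i(v)=\Pr(\text{an iteration starts at }u)\,p_u(v\mid u)/q(v).$$
The mean of $\sum_i\alpha_i(v)$ is the expected number $N'$ of starts in the window.

By validity and a union bound over drafts, the probability that an iteration from this window accepts through position $|v|+k$ is at most
$$\mathbb E\min\Big\{1,\ K\sum_i\alpha_i(v)R_i\Big\}.$$
Condition on $v$ and normalize $\alpha(v)$. By (15) and (16), this expression is at most $L^{-\Omega(1)}+N'K^{-\delta/2}$.

Sum over windows and use $N\ge n/(L+1)$. The expected number of iterations with at least $k+m$ accepted tokens within the horizon is $o(N)$. Hence $n\le N(k+m)+o(NL)$, which proves (b).

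**Proof of (a).** Divide the text into cycles, each consisting of a window of $m$ tokens and a body of $k$ tokens. For each cycle, independently draw an index $I$ with probabilities $\pi_i=\mathbb E[R_i/\sum_jR_j]$. Schedule a start $I$ tokens before the body.

Given the indices, define a target $r$. Window tokens follow $q$. Each body has density $R_I/(\pi_I\sum_jR_j)$ with respect to $q$. Averaging over the indices gives exactly $q$. Within a body, put $w_i(v)=\mathbb E[R_i/\sum_jR_j\mid v]$. Then
$$r(x\mid v)=q(x\mid v)\,w_I(vx)/w_I(v),$$
which depends only on $\mu$ and on-path rows.

Run Algorithm 1 repeatedly with rows $r$, choosing $T+1$ to be the distance to the next scheduled start. By Lemma 1, each iteration stops an $r$-path at a randomized stopping time. So the output has law $r$ given the indices, and the decoder is valid. It remains to show that each segment between scheduled starts takes $1+o(1)$ iterations on average.

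*The first iteration.* Over the whole segment, the log ratio of $r$ to the scheduled start's draft law is
$$S_{\rm end}=-\ln\Big(\frac1m\sum_iR_i\Big)-\ln(m\pi_I)+(\text{terms from at most }2m\text{ window tokens}).$$
Averaged over $I$, the body has law $q$, so (15) controls the first term. For the second, $\Pr(m\pi_I\le x)\le x$. The window terms have mean $o(1)$ and obey Freedman's inequality. Thus $S_{\rm end}\le(1-\delta/2)\ln K$ with probability $1-L^{-\Omega(1)}$.

Under $r$, the process $e^{-S_j}$ is a martingale. So the probability that $S$ exceeds $(1-\delta/4)\ln K$ and then ends at or below $(1-\delta/2)\ln K$ is at most $K^{-\delta/4}$. Also $\Pr(\xi\le(1-\delta/4)\ln K)\le\exp(-K^{\delta/4})$. The first iteration is therefore rejected with probability $L^{-\Omega(1)}$.

*Recovery from a rejection.* Each of the following holds in a segment with probability $1-O(L^{-2})$.

1. Every winning tag exceeds $\frac12\ln K$. Each fails with probability at most $e^{-\sqrt K}$.
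2. From every position $u$, the sum of $\ln(q/p_u)$ stays below $\frac14\ln K$ for $m$ tokens. For constant $z\ge1$, each ratio $Z$ has $\mathbb EZ^{-z}\le1+O(d)$. Doob's inequality then bounds the failure probability at one position by $(1+o(1))K^{-z/4}$. Take $z$ large.
3. Throughout the body, $w_I\ge L^{-3}$. For each $i$, the probability that $I=i$ and its posterior $w_i$ ever falls below $L^{-3}$ is at most $L^{-3}$.

On these events, each rejected iteration of length at most $m$ raises the cumulative log ratio $\ln(r/q)$ by at least $\frac14\ln K$. That quantity stays in an interval of length $3\lambda$, so only $O(1)$ such iterations can occur consecutively. At most $L/m=O(\lambda^2)$ iterations are longer than $m$. The segment thus takes $O(\lambda^2)$ iterations on these events, and at most $L$ otherwise.

Its expected cost is at most $1+O(\lambda^2)L^{-\Omega(1)}+O(1/L)=1+o(1)$. By the first two events, the text before the first scheduled start also costs at most $1+o(1)$. Hence $N\le(1+o(1))n/k$. ∎

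## F Proof of Corollary 1

If $A\to1$, then $-c_j''(s)=(1+o(1))\operatorname{Var}(\ln Z_j)$ uniformly in $j$ and $s$. Since $c_j(0)=c_j(1)=0$, we get $J_s(k)=(1+o(1))s(1-s)V(k)$ uniformly. Maximizing over $s$ in (4) gives (5). When all $Z_j$ have the same law, we also get $V(k)=(1+o(1))k\varepsilon$. Solving $\Phi(k)\le H_K$ and applying Theorem 3(b) and (c) gives the second and third rows.

For the first row, (8) shows that $\Phi(k)=0$ when $k\varepsilon\le\ln k$. Conversely, taking $s=1-(\ln k)^{-1/2}$ shows that $\Phi(k)\le H_K$ implies $k\varepsilon\le(1+o(1))\ln k$ as $k\to\infty$. So $\ell^*\sim\ln(1/\varepsilon)/\varepsilon$, and Theorem 3(b) applies. By (7), $\mathbb E[-\ln Z]\asymp\varepsilon$, so Theorem 3(c) gives the restoring bound.

Finally, $\min\{1-(1-p)^K,q\}\le\sqrt{Kpq}$. The right side of (1) is therefore at most
$$\sqrt K\sum_{j\ge1}e^{-jc_0(1/2)}\le\frac{\sqrt K}{c_0(1/2)}=O(1/\varepsilon).\qquad∎$$
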